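\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EM}{\overline{M}}
\newcommand{\Cdim}{\mathsf{Cdim}}

\title{Harmonic Mistake Bounds for Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Peale and Reingold showed that one can generate from any class of $N$ languages with at most $\lfloor\log_2N\rfloor$ mistakes, and from a countable class with about $\log_2(1/w_i)$ mistakes on a target of prior weight $w_i$. We show that randomized generators do better, and determine by how much. For every $N$, the optimal expected number of mistakes over classes of size $N$ is exactly $\frac12+\frac13+\dots+\frac1N$, and it can be attained together with the optimal time of last mistake. For countable classes we obtain $\ln(1/w_i)-(1-\gamma)+w_i$, where $\gamma$ is Euler's constant. A converse in the style of Kraft's inequality shows that the additive constant is optimal too. A single generator can approach the leading term $\ln(1/w_i)$ in expectation while keeping the deterministic bound, up to an additive constant, on every run. Finally, when $n=N^{o(1)}$ examples are noisy, we determine the optimal number of mistakes in excess of $n$ up to a factor $1+o(1)$.
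\end{abstract}

\section{Introduction}

In the model of language generation in the limit \cite{KM}, an adversary lists elements of an unknown language from a known class, and a generator tries to produce elements of that language that have not yet been listed. Most work on the model asks when the generator stops making mistakes. Kleinberg, Peale and Reingold \cite{KPR} asked how many mistakes it makes. Given weights $w_i$ of total mass at most one, and a growth function $f$ that controls how fast languages come under consideration, their main theorem gives a deterministic generator that makes at most
\begin{equation}\label{eq:kpr}
f^{-1}(i)+\lfloor\log_2(1/w_i)\rfloor
\end{equation}
mistakes on the target $L_i$. Here $f^{-1}(i)$ counts the rounds before $L_i$ is considered. They derive the bounds $\lfloor\log_2N\rfloor$ for $N$ languages and $3\log_2i+O(1)$ for countably many, and match the first with a binary tree construction.

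That construction chooses the target in response to the generator's outputs. If the target is fixed beforehand, the generator can flip a coin at each node of the tree and halve its mistakes. In online classification the resulting bound $\frac12\log_2N$ is the right answer \cite{BP}. A small example shows that generation is different.

\begin{example}[Three languages]
Take three points $x_{12},x_{13},x_{23}$. Let $L_i$ consist of the two points whose subscript contains $i$, together with infinitely many private points. Choose the target uniformly, and start the stream with one of its two shared points, chosen uniformly. No point lies in all three languages, so the first output is wrong with probability at least $1/3$. Two languages then remain, equally likely and with no unseen point in common, so the second output is wrong with probability at least $1/2$. The total $5/6$ exceeds $\frac12\log_23$. It is achieved by guessing uniformly at both steps, whereas a deterministic generator needs a full mistake.
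\end{example}

The generator is never told whether its output was valid, so it must keep a separate account of its mistakes for every language that might be the target. This leads to two questions.

\begin{quote}
\textbf{Q1.} \emph{What is the optimal expected mistake bound, for finite and for countable classes?}\\[4pt]
\textbf{Q2.} \emph{Must a generator give up the deterministic guarantees in order to improve on them in expectation?}
\end{quote}

\subsection{Our Contributions}

Write $H_N=1+\frac12+\dots+\frac1N$, and let $\gamma=0.577\ldots$ be Euler's constant.

\begin{enumerate}
\item \textbf{A Sharper General Recipe.} Theorem~\ref{thm:main} replaces \eqref{eq:kpr} by the expected bound $\ln(1/w_i)-(1-\gamma)+w_i$. The proof rests on an inequality for an analogue of entropy in which harmonic numbers take the place of logarithms.

\item \textbf{The Exact Bound for Finite Classes.} Every class of $N$ languages can be generated with $H_N-1$ expected mistakes and the optimal last-mistake time (Theorem~\ref{thm:finite}). For every $N$, some class requires $H_N-1$ (Lemma~\ref{lem:lower}).

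\item \textbf{Sharp Non-Uniform Bounds.} Whether large bounds $b_1,b_2,\dots$ can be guaranteed on every class is decided by $\sum_ie^{-b_i}$, with asymptotic threshold $e^{1-\gamma}$ (Theorem~\ref{thm:kraft}). Together with the previous item, this answers Q1. For Q2, one generator makes at most $\log_2(1/w_i)+O_\varepsilon(1)$ mistakes on every run and $(1+\varepsilon)\ln(1/w_i)+O(1)$ in expectation (Theorem~\ref{thm:both}).

\item \textbf{Optimal Dependence on Noise.} With at most $n$ noisy examples, $n+\sqrt{2n\ln N}+\ln N$ expected mistakes suffice. We determine the optimal excess over $n$, including its leading constant, whenever $n=N^{o(1)}$ (Theorems~\ref{thm:noise} and~\ref{thm:noise-tight}).
\end{enumerate}

\section{Related Work}

The closest work is \cite{KPR}, which builds on the weight-doubling rule of Joshi et al.\ \cite{Joshi} for learning from correct demonstrations. We take the model, the prior weights and the growth function from \cite{KPR}. Our last-mistake guarantee uses the closure argument of \cite{KM,LRT}, as theirs does.

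Li, Raman and Tewari \cite{NoRegret} have since characterized the optimal deterministic mistake bound of each class by a tree dimension. Pour, Mansouri and Ben-David \cite{PMB} give a deterministic characterization for learning with multiple correct answers, which also tracks a mistake count for each hypothesis. Li and Zhang \cite{LZ} find the deterministic trade-off between mistakes and convergence time on a family of staircase classes. Computational restrictions are studied in \cite{JKO,LHSJG}, and the latter proves lower bounds on the expected mistakes of query-bounded generators. To our knowledge, the optimal bounds for unrestricted randomized generators were not known.

Randomization is well understood when losses are observed; see \cite{BP,FHMM} for classification and \cite{RST} for set-valued feedback. In the experts problem, Abernethy, Warmuth and Yellin \cite{AWY} express the minimax loss through the coupon collector's problem. Our lower bound for finite classes adapts the familiar strategy of eliminating one expert at a time. Our noisy upper bound has the same form as the bound for randomized weighted majority and Hedge \cite{LW,FS}, although the algorithm and the loss are different.

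Our main proof uses the minimax theorem to pass to a Bayesian problem, and then charges each error to the decrease of a concave function of the posterior. This method comes from the information-theoretic analysis of bandits and partial monitoring \cite{RV,LS}. What is new is the choice of function and the inequality in Lemma~\ref{lem:key}. Another harmonic analogue of entropy, defined through water levels, appears in work on committee elections \cite{BGP}; we do not use it.

\section{Randomized Mistake-Bounded Generation}

A \emph{class} $\calL=(L_1,L_2,\dots)$ is a finite or countable list of infinite subsets of a countable universe $\calX$. A \emph{stream} is a sequence $x_1,x_2,\dots$ of distinct elements of $\calX$. Until Section~\ref{sec:noise}, the stream lies in a target language $L_i$. In round $t$ the generator outputs an element $\hat x_t$ that is \emph{unseen}, meaning that it is not among $x_{1:t-1}$, and then observes $x_t$. It receives no other feedback. The round is a \emph{mistake} if $\hat x_t\notin L_i$.

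\begin{definition}[Expected Mistake Bound]
For a randomized generator $\calG$, let
\[
\EM(\calG,i)=\sup_{x_1,x_2,\ldots\in L_i}\ \sum_{t\ge1}\Pr[\hat x_t\notin L_i],
\]
where the supremum is over streams and the probability is over the coins of $\calG$.
\end{definition}

For deterministic generators this is the non-uniform mistake bound of \cite{KPR}.

\begin{remark}
The target must be fixed before the coins are tossed. Otherwise the lower bound of \cite{KPR} applies to randomized generators as well. The stream need not be fixed in Theorems~\ref{thm:main} and~\ref{thm:finite}. Their proofs bound the sum of the conditional error probabilities by a constant $B$ on every play, so the adversary may choose $x_t$ after seeing $\hat x_1,\dots,\hat x_t$. The usual exponential supermartingale then shows that the number of mistakes $M$ satisfies $\Pr[M\ge a]\le e^{-B}(eB/a)^a$ for $a>B$.
\end{remark}

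\section{A General Recipe for Randomized Generation}\label{sec:recipe}

\begin{theorem}\label{thm:main}
Let $\calL$ be a finite or countable class, and let $w_i>0$ satisfy $\sum_iw_i\le1$. With suitable inputs, Algorithm~1 below is a generator $\calG$ such that, for every $i$,
\[
\EM(\calG,i)\le\ln\frac1{w_i}-(1-\gamma)+w_i .
\]
\end{theorem}

This is smaller than \eqref{eq:kpr} whenever $w_i\le1/4$, even if the term $f^{-1}(i)$ is dropped.

To describe the algorithm, extend the harmonic numbers to real $y\ge0$ by $H(y)=\sum_{k\ge1}\bigl(\frac1k-\frac1{k+y}\bigr)$. Let $\Delta(S)$ be the set of distributions on a finite set $S$. For $\pi\in\Delta(S)$ and a vector $m$ of real scores, define
\[
\Psi(\pi)=\sum_{i:\pi_i>0}\pi_iH(1/\pi_i)-1,
\qquad
\Phi_S(m)=\max_{\pi\in\Delta(S)}\bigl\{\langle\pi,m\rangle+\Psi(\pi)\bigr\},
\]
and put $\Phi_\emptyset=-\infty$. The function $\Psi$ is continuous, concave and symmetric (Lemma~\ref{lem:H}). Its maximum is therefore $H_{|S|}-1$, attained at the uniform distribution. It vanishes at point masses, so $m_i\le\Phi_S(m)$ for every $i\in S$.

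The score of $L_i$ will be the error probability accumulated against it, minus a budget. The \emph{trace} of $x$ on $S$ is $\{i\in S:x\in L_i\}$. For a distribution $p$ on traces, let $\ell_i(p)=\Pr_{A\sim p}[i\notin A]$. The next lemma says that the generator can always keep $\Phi$ from rising.

\begin{lemma}\label{lem:step}
Let $\calA$ be a nonempty family of nonempty subsets of a finite set $S$, and let $m\in\mathbb R^S$. There is $p\in\Delta(\calA)$ such that
\[
\Phi_A\bigl(m+\ell(p)\bigr)\le\Phi_S(m)\qquad\text{for every }A\in\calA .
\]
If $S\in\calA$, the point mass on $S$ has this property.
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Harmonic generation}\\[2pt]
\textbf{Input:} a class $\calL$, budgets $b_i$, and a nondecreasing growth function $f$.\\
Set $m_1(i)=-b_i$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $S_t=\{i\le f(t):x_{1:t-1}\subseteq L_i\}$. Let $\calA_t$ consist of the nonempty traces on $S_t$ of unseen elements, and fix one unseen representative of each trace.
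\item Choose $p$ by Lemma~\ref{lem:step} for $(\calA_t,S_t,m_t)$, taking the point mass on $S_t$ if $S_t\in\calA_t$. Let $p_t$ be the induced distribution on representatives. If $S_t=\emptyset$, let $p_t$ be a point mass on any unseen element.
\item Output $\hat x_t\sim p_t$, observe $x_t$, and set $m_{t+1}(i)=m_t(i)+p_t(\calX\setminus L_i)$ for all $i$.
\end{enumerate}
\end{minipage}}
\end{center}

Since languages are infinite, $\calA_t$ is nonempty whenever $S_t$ is. The score of a language is needed only once it enters $S_t$, so each round involves finitely many languages. We make no claim about running time. Lemma~\ref{lem:step} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:recipe}.

\section{Generating from Finite Classes with $H_N-1$ Mistakes}

The \emph{closure dimension} $\Cdim(\calL)$ of a finite class is the largest size of a finite set that is an intersection of some of its languages, or $0$ if there is none. When the generator moves first and such a set exists, the optimal last-mistake time is $\Cdim(\calL)+1$. (It is stated as $\Cdim(\calL)$ in \cite{KPR}; the shift by one comes from the order of play.)

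\subsection{Minimizing Expected Mistakes and Convergence Time}

\begin{theorem}\label{thm:finite}
Let $\calL$ consist of $N$ languages, and put $D=\Cdim(\calL)+1$. There is a generator that never makes a mistake after round $D$ and satisfies, for every $i$,
\[
\EM(\calG,i)\le\min\bigl\{H_N-1,\ D(1-N^{-1/D})\bigr\}.
\]
\end{theorem}

For $N\ge2$, the two terms are strictly smaller than their deterministic counterparts $\lfloor\log_2N\rfloor$ and $D$.

\begin{proof}
Run Algorithm~1 with $b=0$ and $f\equiv N$. The initial potential is $H_N-1$. The set $S_{t+1}$ is the trace of the unseen element $x_t$ on $S_t$, and it contains the index $i$ of the target. Thus $S_{t+1}\in\calA_t$, and Lemma~\ref{lem:step} gives
\[
\sum_{s<t}p_s(\calX\setminus L_i)=m_t(i)\le\Phi_{S_t}(m_t)\le H_N-1\qquad\text{for all }t.
\]
If $t>D$, the intersection of the consistent languages has at least $t-1>\Cdim(\calL)$ elements, so it is infinite. Then $S_t\in\calA_t$, and the output is valid.

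If the second term is smaller, put $\lambda=N^{-1/D}$ and replace $\Psi(\pi)$ by $\lambda\sum_j\pi_j\ln(1/\pi_j)$. The initial potential is now $\lambda\ln N$. By Lemma~\ref{lem:shannon} in Appendix~\ref{app:recipe}, we can choose $p_t$ so that the potential rises by at most $1-\lambda+\lambda\ln\lambda$ in each of the first $D$ rounds. Afterwards we generate from the intersection as before. The total is at most $\lambda\ln N+D(1-\lambda+\lambda\ln\lambda)=D(1-\lambda)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:step} allows an arbitrary family of traces in each round. The bound $H_N-1$ therefore also holds for learning from correct demonstrations with $N$ binary reward functions, where the deterministic bound is $\log_2N$ \cite{Joshi}.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

Define a class $\calU_N$ as follows. For each nonempty $A\subseteq[N]$ there is one point $x_A$, which lies in $L_i$ exactly when $i\in A$. Each language also has infinitely many private points.

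Fix a generator and arbitrary starting scores $m_1,\dots,m_N$. In round $t$, add $\Pr[\hat x_t\notin L_i]$ to $m_i$. This probability is determined by $x_{1:t-1}$, so the following \emph{elimination stream} can be built before any coin is tossed. Start with the live set $S=[N]$. While $|S|\ge2$, run a phase consisting of two steps.
\begin{enumerate}
\item Show all unseen points $x_A$ with $A\supseteq S$, one per round.
\item In the next round, after updating the scores, let $j\in S$ have the least score. Show $x_{S\setminus\{j\}}$ and remove $j$ from $S$.
\end{enumerate}
The last live language is the target, and the stream goes on to enumerate the rest of it. Every point shown before step 2 is indexed by a superset of $S$, so the point shown in step 2 is new. The whole stream lies in the target.

After step 1, each unseen element misses some live language. Hence
\begin{equation}\label{eq:pour}
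\text{each phase raises the scores of the languages live at its start by at least $1$ in total.}
\end{equation}
Removing the least score does not lower the mean. A phase that starts with $k$ live languages therefore raises the mean live score by at least $1/k$. If $k$ languages are live between phases, with mean score $\bar m$, it follows that
\begin{equation}\label{eq:mean}
\text{the final score of the target is at least }\bar m+H_k-1 .
\end{equation}

\begin{lemma}[Lower Bound]\label{lem:lower}
Every generator for $\calU_N$ has $\max_i\EM(\calG,i)\ge H_N-1$. Moreover, if $N=k^D$ with integers $k\ge2$ and $D\ge1$, some class of size $N$ and closure dimension $D-1$ forces $D(1-N^{-1/D})$ expected mistakes.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:mean} with all starting scores zero.

For the second, use the $k$-ary version of the tree in \cite{KPR}. There is a language for each leaf of the complete $k$-ary tree of depth $D$. It consists of the $D$ non-root nodes on the path to that leaf and infinitely many private points. The closure dimension is $D-1$. Choose the target uniformly and reveal its path from the top. In each round $t\le D$, the consistent languages that contain a given unseen element all lie below one child of the current node. The output is thus wrong with probability at least $1-1/k$. Some target attains the average, which is at least $D(1-1/k)$.
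\end{proof}

\section{Randomized Non-Uniform Generation}

\subsection{Which Mistake Bounds Are Achievable}

Call a sequence $b=(b_i)$ \emph{universal} if every countably infinite class has a generator with $\EM(\calG,i)\le b_i$ for all $i$.

\begin{theorem}\label{thm:kraft}
Suppose $b_i\ge\beta\ge0$ for all $i$.
\begin{enumerate}
\item If $\beta\ge1$ and $\sum_ie^{-b_i}\le e^{1-\gamma}-2e^{-\beta}$, then $b$ is universal.
\item If $b$ is universal, then $\sum_ie^{-b_i}\le e^{1-\gamma}+(1+\beta)e^{-\beta}$.
\end{enumerate}
\end{theorem}

So a sequence becomes universal after adding a constant if and only if $\sum_ie^{-b_i}<\infty$. For example,
\[
\ln i+a\ln\ln(i+2)+O(1)
\]
can be guaranteed exactly when $a>1$. By comparison, optimizing $w$ and $f$ in \eqref{eq:kpr} gives $(1+o(1))\log_2i$, and the tree construction shows that deterministic generators cannot improve this leading constant.

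Part 2 also shows that Theorem~\ref{thm:main} is sharp for \emph{every} diffuse prior. Fix $\varepsilon>0$. If $\sum_iw_i=1$ and $\max_iw_i$ is small enough in terms of $\varepsilon$, then subtracting $\varepsilon$ from the bounds of Theorem~\ref{thm:main} gives a sequence that is not universal.

The idea behind part 2 is that $\sum_ie^{m_i}$ is nearly conserved along the elimination stream. The adversary discards the smallest term, and by \eqref{eq:pour} the generator must add at least that much back in the next phase.

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Put $c=e^{1-\gamma}=1.526\ldots$.

For part 1, let $K=c-2e^{-\beta}$, so that $K\ge c/2$. Apply Theorem~\ref{thm:main} with $w_i=e^{-b_i}/K$. The resulting bound is
\[
b_i+\ln(K/c)+w_i\le b_i-2e^{-\beta}/c+e^{-\beta}/K\le b_i .
\]

For part 2, fix $N\ge2$. Extend $\calU_N$ to an infinite class by adding languages disjoint from it; this does not affect \eqref{eq:pour} or \eqref{eq:mean}. Take a generator that achieves $b$, and run the elimination stream with starting scores $m_i=-b_i$. The score of the target never exceeds $0$. Let $z_r$ be the score of the language removed in phase $r$, at the moment of its removal. It is the least live score, so $z_r\le0$.

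Define
\[
\omega(z)=\begin{cases}e^z,&z\le-\beta,\\ e^{-\beta}(1+z+\beta),&z>-\beta.\end{cases}
\]
This function is increasing, convex and at most $e^z$. Let $Q_r$ be the sum of $\omega(m_i)$ at the end of phase $r$, taken over the survivors and the language just removed. Scores never decrease, so $Q_1\ge\sum_{i\le N}e^{-b_i}$. Every survivor of phase $r$ has score at least $z_r$. By convexity and \eqref{eq:pour},
\[
Q_{r+1}\ge Q_r-\omega(z_r)+\omega'(z_r).
\]
In particular, $Q_{r+1}\ge Q_r$ whenever $z_r\le-\beta$.

If $z_r\le-\beta$ in all $N-1$ phases, then $Q_1\le Q_{N-1}\le e^{-\beta}+\omega(0)\le c+\omega(0)$. Otherwise let $r$ be the first phase with $z_r>-\beta$. Suppose it has $k$ survivors, with mean score $\bar m$. Their scores lie in the range where $\omega$ is affine, and \eqref{eq:mean} gives $\bar m\le1-H_k$. Since $H_k\ge\ln k+\gamma$,
\[
Q_1\le Q_r=k\,\omega(\bar m)+\omega(z_r)\le ke^{1-H_k}+\omega(0)\le c+\omega(0).
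\]
In both cases $\sum_{i\le N}e^{-b_i}\le c+(1+\beta)e^{-\beta}$. Now let $N\to\infty$.
\end{proof}

\subsection{Simultaneously Bounding Expected and Worst-Case Mistakes}

On an unlucky run, Algorithm~1 can make more mistakes than the deterministic generator. This can be prevented at little cost.

\begin{theorem}\label{thm:both}
Let $\calL$ and $w$ be as in Theorem~\ref{thm:main}, let $0<\varepsilon\le1$, and put $B_i=\log_2(1/w_i)+\log_2(9/\varepsilon)$. There is a generator such that, for every target $L_i$:
\begin{enumerate}
\item every run has at most $B_i$ mistakes;
\item $\EM(\calG,i)\le\ln(4/w_i)+\varepsilon B_i$.
\end{enumerate}
\end{theorem}

For $N\ge2$ languages, the choice $\varepsilon=1/\log_2N$ gives $\ln N+O(1)$ expected mistakes, and never more than $\log_2N+\log_2\log_2N+O(1)$. Both leading constants are optimal. The generator randomizes in a way that keeps the potential of \cite{KPR} small in expectation, and switches to their rule if that potential becomes large. The proof is in Appendix~\ref{app:exp}.

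\section{Randomized Noisy Generation}\label{sec:noise}

We now allow the stream to contain elements outside the target, as in \cite{RR}. For $N$ languages and $n$ such elements, the bound of \cite{KPR,Joshi} is $(1+2\eta)n+(\log_2N)/\eta$, with a parameter $0<\eta\le3/4$. The next theorem improves both coefficients, because $\frac1\eta\ln\frac1{1-\eta}<1+\frac{\eta}{2(1-\eta)}\le1+2\eta$ in that range.

\begin{theorem}\label{thm:noise}
Let $0<\eta<1$, and let $w_i>0$ satisfy $\sum_iw_i<1$, with equality allowed if $\calL$ is finite. There is a generator such that for every stream, every $i$ and every $T$,
\[
\sum_{t\le T}\Pr[\hat x_t\notin L_i]\le\frac1\eta\ln\frac1{w_i}+\Bigl(\frac1\eta\ln\frac1{1-\eta}\Bigr)\sum_{t\le T}\mathbf 1[x_t\notin L_i].
\]
\end{theorem}

Let $V(N,n)$ be the optimal expected mistake bound, in the worst case over classes of size $N$, when the stream is known to have at most $n$ elements outside the target. We have shown that $V(N,0)=H_N-1$.

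\begin{theorem}\label{thm:noise-tight}
For integers $N\ge2$ and $n\ge1$, let $\mu>n$ solve $\mu-n-n\ln(\mu/n)=\ln N$. Then
\[
V(N,n)\le\mu\le n+\sqrt{2n\ln N}+\ln N .
\]
If $\xi=(8\ln\mu+5)/\ln N$ is at most $1$, then also $V(N,n)\ge n+(1-\xi)(\mu-n)-3$. In particular, if $N\to\infty$ and $n=N^{o(1)}$, then $V(N,n)-n=(1+o(1))(\mu-n)$.
\end{theorem}

Within this range, the optimal excess is asymptotic to $\ln N$ when $n=o(\ln N)$, and to $\sqrt{2n\ln N}$ when $n/\ln N\to\infty$. Both theorems are proved in Appendix~\ref{app:exp}.

\section{Open Directions}

Three questions remain. (1) Our bounds are optimal over all classes of a given size. Is there a useful dimension that gives the randomized value of each class, as \cite{NoRegret} provides for deterministic generators? (2) Theorem~\ref{thm:both} loses lower-order terms for finite classes. What is the least expected number of mistakes for a generator that must never exceed $\lfloor\log_2N\rfloor$? (3) How does $V(N,n)-n$ behave when $n$ is polynomial in $N$ or larger?

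\appendix

\section{Proofs from Section~\ref{sec:recipe}}\label{app:recipe}

Put $G(x)=xH(1/x)$ and $G(0)=0$, so that $\Psi(\pi)=\sum_iG(\pi_i)-1$. We begin with some elementary facts.

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item[(a)] $H$ is increasing and concave, and $H(y)-H(y-1)=1/y$ for $y\ge1$.
\item[(b)] $yH'(y)$ is nondecreasing and at most $1$ for $y>0$.
\item[(c)] $\ln y+\gamma\le H(y)\le\ln y+\gamma+\frac1{2y}$ for $y>0$.
\item[(d)] $G$ is continuous and concave on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the series. Differentiating it gives $H'(y)=\sum_k(k+y)^{-2}=\int_0^\infty\frac{s}{e^s-1}e^{-ys}\,ds$, and so
\[
yH'(y)=\int_0^\infty\frac{u/y}{e^{u/y}-1}\,e^{-u}\,du .
\]
The function $s/(e^s-1)$ is decreasing and lies between $1-s/2$ and $1$. This proves (b), and shows that $0\le1/y-H'(y)\le1/(2y^2)$. Integrating from $y$ to $\infty$ gives (c), since $H(y)-\ln y\to\gamma$. For (d), write $G(x)=\sum_k\frac{x}{k(1+kx)}$. The $k$th term is continuous, concave and between $0$ and $1/k^2$.
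\end{proof}

The following inequality is the main step. It says that an observation which always rules out prior mass at least $\delta$ lowers $\Psi$ by at least $\delta$ on average.

\begin{lemma}\label{lem:key}
Let $S$ be finite, and let $(A,I)$ be a random pair with $I\in A\subseteq S$. Let $\pi$ be the law of $I$, and let $\pi^A$ be its conditional law given $A$. If $\pi(S\setminus A)\ge\delta\ge0$ for every possible value of $A$, then
\[
\Psi(\pi)-\E\,\Psi(\pi^A)\ge\delta .
\]
\end{lemma}

\begin{proof}
For $\delta=0$ this is concavity, so assume $0<\delta\le1$. Discard the indices with $\pi_i=0$. Put $h_i=\Pr[i\notin A]$, and note that $1-h_i\ge\pi_i>0$. The random variable $\pi^A_i$ has mean $\pi_i$ and vanishes when $i\notin A$. Jensen's inequality, conditioned on $i\in A$, gives
\[
\E\,G(\pi_i^A)\le(1-h_i)\,G\Bigl(\frac{\pi_i}{1-h_i}\Bigr)=\pi_iH\Bigl(\frac{1-h_i}{\pi_i}\Bigr).
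\]
With $\varphi(x,h)=H(1/x)-H((1-h)/x)$, we obtain
\begin{equation}\label{eq:drop}
\Psi(\pi)-\E\,\Psi(\pi^A)\ge\sum_i\pi_i\,\varphi(\pi_i,h_i).
\end{equation}

Next, observe that
\[
\varphi(x,h)=\int_{1-h}^1\frac sx\,H'\Bigl(\frac sx\Bigr)\frac{ds}s,
\qquad
x\,\varphi(x,h)=\int_{1-h}^1H'\Bigl(\frac sx\Bigr)ds .
\]
The first expression is nonincreasing in $x$ by Lemma~\ref{lem:H}(b). The second is nondecreasing in $x$ because $H$ is concave. Put $a_i=\min\{\pi_i,\delta\}$. Using the first fact when $\pi_i\le\delta$, and the second when $\pi_i>\delta$, we get
\begin{equation}\label{eq:cap}
\pi_i\,\varphi(\pi_i,h_i)\ge a_i\,\varphi(\delta,h_i).
\end{equation}

Every possible $A$ satisfies $\sum_{i\notin A}a_i\ge\min\{\pi(S\setminus A),\delta\}=\delta$. Taking expectations gives $\sum_ia_ih_i\ge\delta$. Also $\sum_ia_i\le1$, and $\varphi(\delta,\cdot)$ is convex, increasing and zero at $0$. Therefore
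\[
\sum_ia_i\,\varphi(\delta,h_i)\ge\varphi\Bigl(\delta,\sum_ia_ih_i\Bigr)\ge\varphi(\delta,\delta)=H(1/\delta)-H(1/\delta-1)=\delta .
\]
Combining this with \eqref{eq:drop} and \eqref{eq:cap} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\nu$ range over distributions on the pairs $(A,i)$ with $i\in A\in\calA$. For $(A,I)\sim\nu$, define
\[
F(p,\nu)=\E\bigl[m_I+\ell_I(p)\bigr]+\E\,\Psi(\pi^A).
\]
Choosing $\nu$ amounts to choosing a law for $A$ and a distribution $\pi^A\in\Delta(A)$ for each $A$. Hence
\[
\max_\nu F(p,\nu)=\max_{A\in\calA}\Phi_A\bigl(m+\ell(p)\bigr).
\]
The function $F$ is affine in $p$. Its last term equals $\sum_{A,i}\nu(A)\,G\bigl(\nu(A,i)/\nu(A)\bigr)-1$, where terms with $\nu(A)=0$ are zero. Each summand is a perspective of the continuous concave function $G$, so $F$ is continuous and concave in $\nu$. The minimax theorem for continuous convex--concave functions on compact convex sets \cite{Sion} gives $\min_p\max_\nu F=\max_\nu\min_pF$.

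Now fix $\nu$, and let $\pi$ be the law of $I$. Let $A^*\in\calA$ maximize $\pi(A^*)$, put $\delta=1-\pi(A^*)$, and let $p$ be the point mass on $A^*$. Then $\E\,\ell_I(p)=\delta$, and $\pi(S\setminus A)\ge\delta$ for all $A\in\calA$. By Lemma~\ref{lem:key},
\[
F(p,\nu)=\langle\pi,m\rangle+\delta+\E\,\Psi(\pi^A)\le\langle\pi,m\rangle+\Psi(\pi)\le\Phi_S(m).
\]
This proves the first claim. If $S\in\calA$, the point mass on $S$ has $\ell=0$, and $\Phi_A(m)\le\Phi_S(m)$ for all $A\subseteq S$.
\end{proof}

The same argument gives the variant used in Theorem~\ref{thm:finite}. Let $\operatorname{Ent}(\pi)=\sum_i\pi_i\ln(1/\pi_i)$.

\begin{lemma}\label{lem:shannon}
Let $0<\lambda\le1$, and define $\Phi$ with $\lambda\operatorname{Ent}$ in place of $\Psi$. Then Lemma~\ref{lem:step} holds with $1-\lambda+\lambda\ln\lambda$ added to the right side.
\end{lemma}

\begin{proof}
Only the use of Lemma~\ref{lem:key} changes. Since $\pi^A$ is supported on $A$,
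\[
\operatorname{Ent}(\pi)-\E\operatorname{Ent}(\pi^A)=\E\,\mathrm{KL}(\pi^A\,\|\,\pi)\ge\E\ln\frac1{\pi(A)}\ge\ln\frac1{1-\delta}.
\]
Thus $F(p,\nu)\le\Phi_S(m)+\delta+\lambda\ln(1-\delta)$. The added term is largest at $\delta=1-\lambda$.
\end{proof}

For infinite classes we must also control the effect of admitting a new language.

\begin{lemma}\label{lem:add}
For $j\notin S$, we have $e^{\Phi_{S\cup\{j\}}(m)}\le e^{\Phi_S(m)}+e^{m_j}$.
\end{lemma}

\begin{proof}
This is clear if $S=\emptyset$. Otherwise, note that Lemma~\ref{lem:H}(b) gives $H(y/a)\le H(y)+\ln(1/a)$ for $0<a\le1$. Hence $G(ax)\le aG(x)+ax\ln(1/a)$. Write $\pi\in\Delta(S\cup\{j\})$ as a mixture of some $\pi'\in\Delta(S)$ and the point mass on $j$, with weights $1-\theta$ and $\theta$. Summing the inequality over coordinates and using $G(1)=1$, we get
\[
\langle\pi,m\rangle+\Psi(\pi)\le(1-\theta)\Phi_S(m)+\theta m_j+\operatorname{Ent}(\theta,1-\theta).
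\]
The maximum of the right side over $\theta$ is $\ln\bigl(e^{\Phi_S(m)}+e^{m_j}\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $b_i=\ln(1/w_i)-(1-\gamma)+w_i$ and $\sigma=\frac12\sum_iw_i^2>0$. Let $Z_t=\exp\Phi_{S_t}(m_t)$. We will choose $f$ so that $Z_t\le1$ for all $t$.

\paragraph{The initial potential.}
By Lemma~\ref{lem:H}(c), $G(x)\le\gamma x+x\ln(1/x)+x^2/2$. The right side is concave on $[0,1]$, so it lies below its tangent at $w_i$:
\[
G(x)\le b_ix+w_i-w_i^2/2 .
\]
Summing over all $i$ shows that $\Psi(\pi)\le\langle\pi,b\rangle-\sigma$ for every finitely supported distribution $\pi$. Hence $Z_1\le e^{-\sigma}$, whatever $f$ is.

\paragraph{One round.}
The set $S_{t+1}$ consists of the trace $A$ of $x_t$ on $S_t$, together with some indices $j>f(t)$. Since $x_t$ was unseen, $A$ is empty or belongs to $\calA_t$. In either case $\exp\Phi_A(m_{t+1})\le Z_t$. Each new index has $m_{t+1}(j)\le t-b_j$. By Lemma~\ref{lem:add},
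\[
Z_{t+1}\le Z_t+e^t\sum_{j>f(t)}e^{-b_j}.
\]

\paragraph{The growth function.}
If the class has $N<\infty$ languages, take $f\equiv N$. Otherwise, since $\sum_je^{-b_j}\le e^{1-\gamma}$, we can take $f$ increasing so fast that the last term above is at most $2^{-t}(1-e^{-\sigma})$. In both cases $Z_t\le1$ for all $t$.

If the stream lies in $L_i$, then $i\in S_t$ for all large $t$, and so $m_t(i)\le\ln Z_t\le0$. This says that $\sum_{s<t}p_s(\calX\setminus L_i)\le b_i$. The sum includes the rounds before $L_i$ was admitted, so letting $t\to\infty$ completes the proof.
\end{proof}

\section{Worst-Case and Noisy Guarantees}\label{app:exp}

The remaining upper bounds use exponential weights. Each output distribution is chosen by a first-order optimality condition.

\begin{lemma}\label{lem:balance}
Let $\calA$ be a nonempty family of subsets of a finite set $S$, and let $\phi_i:[0,1]\to\mathbb R$ be continuous for each $i\in S$. There is $p\in\Delta(\calA)$ such that, with $\ell_i=\ell_i(p)$,
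\[
\sum_{i\in S\setminus A}\phi_i(\ell_i)\ge\sum_{i\in S}\ell_i\,\phi_i(\ell_i)\qquad\text{for all }A\in\calA .
\]
\end{lemma}

\begin{proof}
Let $p$ minimize $\sum_i\int_0^{\ell_i(p)}\phi_i(u)\,du$. The derivative at $p$ towards the point mass on $A$ is nonnegative, and it equals $\sum_i\phi_i(\ell_i)(\mathbf 1[i\notin A]-\ell_i)$.
\end{proof}

We apply this lemma to the family of traces of all unseen elements, including the empty trace if it occurs. As in Algorithm~1, it yields a distribution $p_t$ on representatives. Write
\[
q_t(i)=\sum_{s<t}p_s(\calX\setminus L_i),\qquad \zeta_t=e^t\sum_{j>f(t)}w_j .
\]
A fast enough growth function makes $\sum_t\zeta_t$ as small as we wish, and zero if the class is finite.

\subsection{Proof of Theorem~\ref{thm:both}}

Choose $f$ with $\sum_t\zeta_t\le1$, and fix a stream in the target. Let $M_t(j)$ count the outputs before round $t$ that lie outside $L_j$. For each $j$ with $x_{1:t-1}\subseteq L_j$, put
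\[
a_t(j)=w_je^{q_t(j)},\qquad d_t(j)=w_j2^{M_t(j)} .
\]
Set both to zero for all other $j$. Let $W_t=\sum_jd_t(j)$ and $U_t=W_t+\sum_ja_t(j)$. The indices $j>f(t)$ contribute at most $\zeta_t$ to $W_{t+1}$, and at most $2\zeta_t$ to $U_{t+1}$. Let $\tau$ be the first $t$ with $W_t>4/\varepsilon$, or $\infty$ if there is none.

In rounds $t<\tau$, the generator uses Lemma~\ref{lem:balance} with $S=[f(t)]$ and $\phi_j(u)=a_t(j)e^u+d_t(j)(1+u)$. In rounds $t\ge\tau$, it uses the rule of \cite{KPR,Joshi}: it outputs an unseen $x$ that maximizes $\sum_{j\le f(t)}d_t(j)\mathbf 1[x\in L_j]$.

\paragraph{The worst case.}
For $t\ge\tau$, the choice of $\hat x_t$ gives
\[
\sum_{j\le f(t)}d_{t+1}(j)\le\sum_{j\le f(t)}d_t(j)\bigl(\mathbf 1[x_t\in L_j]+\mathbf 1[\hat x_t\notin L_j]\bigr)\le W_t .
\]
So $W_{t+1}\le W_t+\zeta_t$ in these rounds. Also $W_1\le1$, and $W_t$ at most doubles in a round, so $W_\tau\le8/\varepsilon$ if $\tau$ is finite. Thus $W_t\le9/\varepsilon$ always. For the target $L_i$ this gives $w_i2^{M_t(i)}\le9/\varepsilon$, which is part 1.

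\paragraph{The expectation.}
Let $t<\tau$, and let $A$ be the trace of $x_t$. Given the past, the expected contribution of the indices $j\le f(t)$ to $U_{t+1}$ is
\[
\sum_{j\in A}\phi_j(\ell_j)\le\sum_{j\le f(t)}(1-\ell_j)\phi_j(\ell_j)\le U_t .
\]
Here we used Lemma~\ref{lem:balance}, followed by $(1-u)e^u\le1$ and $(1-u)(1+u)\le1$. Since $U_1\le2$, it follows that $\E\,U_{t\wedge\tau}\le4$ for all $t$.

Markov's inequality now gives $\Pr[\tau<\infty]\le\varepsilon$, and Jensen's inequality gives $\E\,q_{t\wedge\tau}(i)\le\ln(4/w_i)$. As $t\to\infty$, the last expectation converges to the expected number of mistakes before round $\tau$. By part 1, the later rounds contribute at most $\varepsilon B_i$ in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Choose $f$ with $\sum_t\zeta_t\le1-\sum_jw_j$. Let $n_t(j)$ count the elements of $x_{1:t-1}$ outside $L_j$, and put
\[
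u_t(j)=w_j\,e^{\eta q_t(j)}(1-\eta)^{n_t(j)} .
\]
In round $t$, use Lemma~\ref{lem:balance} with $S=[f(t)]$ and $\phi_j(z)=u_t(j)e^{\eta z}$. If $A$ is the trace of $x_t$, then
\[
\sum_{j\in S}u_{t+1}(j)=\sum_{j\in S}\phi_j(\ell_j)\bigl(1-\eta\mathbf 1[j\notin A]\bigr)\le\sum_{j\in S}\phi_j(\ell_j)(1-\eta\ell_j)\le\sum_{j\in S}u_t(j).
\]
The other indices contribute at most $\zeta_t$ to $\sum_ju_{t+1}(j)$. The total weight therefore never exceeds $1$. Taking logarithms in $u_{T+1}(i)\le1$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:noise-tight}}

Let $J(y)=y-n-n\ln(y/n)$. This function is convex and increasing on $[n,\infty)$, with $J(n)=0$ and $J(\mu)=\ln N$.

\paragraph{The upper bound.}
Theorem~\ref{thm:noise} with $w_i=1/N$ and $\eta=1-n/\mu$ gives
\[
V(N,n)\le\frac{\ln N+n\ln(\mu/n)}{1-n/\mu}=\mu .
\]
Put $a=\sqrt{2\ln N/n}$. Since $\ln(1+a+a^2/2)\le a$, we have $J\bigl(n(1+a+a^2/2)\bigr)\ge\ln N$. Hence $\mu\le n+\sqrt{2n\ln N}+\ln N$.

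\paragraph{The hard class.}
We use a random class, as is customary in lower bounds for the experts problem (see, e.g., \cite{Vovk}). Here we must also handle a generator that knows the whole class and may output points intended for other rounds.

Let $k=\lfloor n+(1-\xi)(\mu-n)\rfloor$, so that $n\le k\le\mu$. It suffices to prove $V(N,n)\ge k-2$, and we may assume $k\ge3$. By convexity,
\begin{equation}\label{eq:J}
J(k)\le(1-\xi)\ln N\le\ln N-8\ln k-5 .
\end{equation}
Put $T=k^2$, and draw $v^1,\dots,v^N$ independently and uniformly from $[k]^T$. Let $L_i$ consist of the pairs $(r,j)\in[T]\times[k]$ with $j\ne v^i_r$, together with infinitely many private points.

For $s\in[k]^T$, let $C(s)$ be the set of $i$ such that $v^i$ agrees with $s$ in exactly $n$ coordinates. Each $i$ belongs to $C(s)$ with probability
\[
\rho=\binom Tnk^{-n}(1-1/k)^{T-n}\ge\frac{k^n}{n!}(1-1/k)^T\ge\frac{k^n}{n!}\,e^{-k-2}.
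\]
The first inequality uses $T-n\ge k^2(1-1/k)$. From $n!\le en(n/e)^n$ and \eqref{eq:J}, we get $\ln(N\rho)\ge\ln N-J(k)-3-\ln n\ge7\ln k+2$. Thus $N\rho\ge3k^7$.

Let $C(s,r,j)=\{i\in C(s):v^i_r=j\}$. Its size is binomial with mean $N\rho\,\theta(s,r,j)$, where
\[
\theta(s,r,j)=\begin{cases}n/T,&j=s_r,\\ (1-n/T)/(k-1),&j\ne s_r.\end{cases}
\]
All these means are at least $3k^5$. By the Chernoff bound, each of the $k^T(k^3+1)$ sizes $|C(s)|$ and $|C(s,r,j)|$ lies within a factor $1\pm1/k$ of its mean, except with probability at most $2e^{-k^3}$. Since $2k^T(k^3+1)<e^{k^3}$, we can fix a class for which all of them do. For this class,
\begin{equation}\label{eq:spread}
|C(s)|\ge2,\qquad \frac{|C(s,r,j)|}{|C(s)|}\ge\Bigl(1-\frac2k\Bigr)\theta(s,r,j)\qquad\text{for all }s,r,j .
\end{equation}

\paragraph{The hard stream.}
Draw $s$ uniformly from $[k]^T$, and then draw the index of the target uniformly from $C(s)$. Show $(1,s_1),\dots,(T,s_T)$, followed by the remaining elements of the target. Exactly $n$ elements of this stream lie outside the target.

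Fix a round $t\le T$, and condition on the generator's coins and on $s_1,\dots,s_{t-1}$. These determine $\hat x_t$. There are three cases.
\begin{itemize}
\item If $\hat x_t$ is not a pair in $[T]\times[k]$, it lies in at most one language. By \eqref{eq:spread}, it is a mistake with probability at least $1/2$.
\item If $\hat x_t=(r,j)$ with $r<t$, then $j\ne s_r$, because the output is unseen. As $n\le k$, we have $\theta(s,r,j)\ge1/k$.
\item If $\hat x_t=(r,j)$ with $r\ge t$, then $s_r$ is still uniform, and $\theta(s,r,j)$ has mean exactly $1/k$.
\end{itemize}
Given $s$, the output $(r,j)$ is a mistake with probability $|C(s,r,j)|/|C(s)|$. By \eqref{eq:spread}, each of the first $k^2$ rounds is therefore a mistake with probability at least $(1-2/k)/k$. Some fixed target and stream then force at least $k-2$ expected mistakes.

Finally, if $N\to\infty$ and $n=N^{o(1)}$, then $\xi\to0$, while $\mu-n\ge\ln N\to\infty$. This gives the asymptotic statement. \qed

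\end{document}
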